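\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}

\begin{document}

\title[On Koirala's Characterization of Laplace Distributions]{On Koirala's Characterization of Laplace Distributions: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
    Koirala showed that a problem of M.~Kac on Laplace distributions, although false in general, has a positive answer when both laws are geometrically infinitely divisible and one of them is symmetric, the point mass at zero being counted as a degenerate Laplace law. We derive this theorem directly from the definition of geometric infinite divisibility and the inequality $|\sin nt|\le n|\sin t|$. The proof uses neither the L\'evy--Khintchine formula, nor the Klebanov--Maniya--Melamed theorem, nor the Cram\'er--L\'evy theorem.
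\end{abstract}

\maketitle

\section{Introduction}

Problem 178 of the \emph{Scottish Book} \cite{Mau15}, entered by M.~Kac in 1938, concerns the centered Laplace distributions, whose characteristic functions are $(1+a\xi^2)^{-1}$ with $a>0$. After taking reciprocals, it reads as follows.

\begin{problem}\label{problem-kac}
    Suppose that two nowhere vanishing characteristic functions $f_1,f_2$ satisfy
    \begin{align}\label{eq:kac}
        \frac{1}{f_1(\xi)}+\frac{1}{f_2(\xi)}=2+\xi^2 \qquad (\xi\in\R).
    \end{align}
    Must both come from centered Laplace distributions?
\end{problem}

Koirala \cite{Koi26} found counterexamples. He also proved that, apart from the degenerate case $f_j\equiv 1$, the answer is yes if $f_1$ and $f_2$ are geometrically infinitely divisible and $f_1$ is real-valued or even \cite[Theorem 3.4]{Koi26}.

This note has two aims. The first, carried out in Section~\ref{sec:proof}, is a short proof of that theorem from the definitions alone. The second, in Section~\ref{sec:complements}, is to obtain by the same means Koirala's description of the geometrically infinitely divisible solutions of \eqref{eq:kac} when no symmetry is assumed.

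Kac's problem is modeled on the Cram\'er--L\'evy theorem \cite{Cra36}, by which the convolution factors of a Gaussian law are Gaussian or degenerate. Koirala's proof, the only earlier one we know of, passes to that classical setting through the functions $\psi_j=1/f_j-1$. It rests on three results:
\begin{enumerate}
    \item the theorem of Klebanov, Maniya and Melamed \cite{KMM84}, which makes $e^{-\psi_j}$ an infinitely divisible characteristic function;
    \item the existence of a L\'evy--Khintchine representation for $\psi_j$;
    \item the uniqueness of that representation, applied to $\psi_1+\psi_2=\xi^2$.
\end{enumerate}
One could trade (2) and (3) for the Cram\'er--L\'evy theorem, whose usual proof needs the theory of entire functions. We use none of these results. Instead, we observe that $\psi_j(n\xi)\le n^2\psi_j(\xi)$ for every positive integer $n$. Equality holds for the sum $\xi^2$, hence for each summand, and this determines $\psi_j$ up to a constant factor. Only limits of numbers occur; there is no weak convergence, Fourier inversion or differentiation.

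The ingredients are classical. The limit \eqref{eq:limit} below is the usual first step toward the theorem of \cite{KMM84}. The bound $1-\Re g(n\xi)\le n^2(1-\Re g(\xi))$ for a characteristic function $g$ is well known; see \cite{HP72} for a refinement. The idea of forcing equality in each summand is borrowed from the study of Gaussian laws on groups by Parthasarathy, Ranga Rao and Varadhan \cite{PRV63}, where the relevant identity is the parallelogram law. For quadratic forms among negative definite functions, see also \cite{Har69} and \cite[\S 7]{BF75}. Our contribution is the observation that an argument of this kind applies directly to geometric sums and gives Koirala's theorem in full.

\section{A direct proof under geometric infinite divisibility}\label{sec:proof}

We begin by recalling the hypothesis of the theorem.

\begin{definition}[\cite{KMM84}]\label{def:gid}
    We call a characteristic function $f$ \emph{geometrically infinitely divisible} when each $p\in(0,1)$ admits a characteristic function $g_p$ with
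    \begin{align}\label{eq:gid}
        f(\xi)=\frac{p\,g_p(\xi)}{1-(1-p)g_p(\xi)} \qquad (\xi\in\R).
    \end{align}
\end{definition}

\begin{example}\label{ex:laplace}
    For $a\ge0$, the functions $f(\xi)=(1+a\xi^2)^{-1}$ and $g_p(\xi)=(1+pa\xi^2)^{-1}$ satisfy \eqref{eq:gid}. The value $a=0$ gives $f\equiv1$, the characteristic function of the point mass at zero.
\end{example}

\begin{theorem}[{\cite[Theorem 3.4]{Koi26}}]\label{theorem:main}
    Suppose that \eqref{eq:kac} holds for two geometrically infinitely divisible characteristic functions $f_1,f_2$, and that $f_1$ is real-valued or even. Then there are $a_1,a_2\ge0$ with $a_1+a_2=1$ such that
    \begin{align}\label{eq:laplace}
        f_j(\xi)=\frac{1}{1+a_j\xi^2} \qquad (\xi\in\R,\ j=1,2).
    \end{align}
    In particular, $a_j>0$ unless $f_j\equiv1$.
\end{theorem}

\begin{proof}
    Since $f_1(-\xi)=\overline{f_1(\xi)}$, either assumption makes $f_1$ both real and even. By \eqref{eq:kac}, the same holds for $f_2$. So the functions $\psi_j\coloneqq 1/f_j-1$ are real, even and continuous, and
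    \begin{align}\label{eq:sum}
        \psi_1(\xi)+\psi_2(\xi)=\xi^2.
    \end{align}

    Fix $j$, take $g_p$ as in \eqref{eq:gid} for $f=f_j$, and let $X_p$ have characteristic function $g_p$. Taking reciprocals in \eqref{eq:gid} gives $1/g_p=1+p\psi_j$. Thus $g_p$ is real, so $g_p(\xi)=\bE\cos(\xi X_p)$, and for each $\xi$,
    \begin{align}\label{eq:limit}
        \frac2p\,\bE\sin^2\frac{\xi X_p}{2}
        =\frac{1-g_p(\xi)}{p}
        =\frac{\psi_j(\xi)}{1+p\psi_j(\xi)}
        \longrightarrow\psi_j(\xi)
        \qquad\text{as }p\downarrow0.
    \end{align}
    Induction on $n$, using $|\sin(s+t)|\le|\sin s|+|\sin t|$, gives $|\sin nt|\le n|\sin t|$. Hence \eqref{eq:limit} yields
    \begin{align}\label{eq:dilation}
        0\le\psi_j(n\xi)\le n^2\psi_j(\xi) \qquad (\xi\in\R,\ n=1,2,\dots).
    \end{align}

    Add the upper bounds in \eqref{eq:dilation} for $j=1$ and $j=2$. By \eqref{eq:sum}, both sides of the sum equal $n^2\xi^2$, so both bounds are equalities. For all positive integers $m,n$, it follows that
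    \begin{align*}
        \psi_j(m/n)=m^2\psi_j(1/n)=(m/n)^2\psi_j(1).
    \end{align*}
    By continuity and evenness, $\psi_j(\xi)=a_j\xi^2$ on $\R$, where $a_j\coloneqq\psi_j(1)\ge0$. This is \eqref{eq:laplace}, and \eqref{eq:sum} gives $a_1+a_2=1$.
\end{proof}

\begin{remark}
    \begin{enumerate}
        \item The statement in \cite{Koi26} has $a_j>0$, while the proof there gives $a_j\ge0$. The endpoint cannot be excluded: by Example~\ref{ex:laplace}, the pair $f_1\equiv1$, $f_2(\xi)=(1+\xi^2)^{-1}$ meets every hypothesis. Theorem~\ref{theorem:main} shows that, up to order, this pair is the only exception to strict positivity.

        \item Geometric infinite divisibility is used only to obtain \eqref{eq:dilation}, and one can see this inequality fail in Koirala's symmetric counterexample \cite[Proposition 2.2]{Koi26}. There $\psi_1(\xi)=a\xi^2/(2+a\xi^2)$ with $0<a<\frac12$. For $\xi\ne0$ we have $\psi_1(2\xi)<4\psi_1(\xi)$, and therefore $\psi_2(2\xi)>4\psi_2(\xi)$.
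    \end{enumerate}
\end{remark}

\section{Some complements}\label{sec:complements}

The proof of Theorem~\ref{theorem:main} is complete and does not depend on this section. The L\'evy--Khintchine argument in \cite{Koi26} also identifies the solutions without symmetry, and we now check that the elementary approach does too. The only extra tool is the Cauchy--Schwarz inequality.

\begin{proposition}[{\cite[Remark 3.5(1)]{Koi26}}]\label{prop:asymmetric}
    Suppose that \eqref{eq:kac} holds for two geometrically infinitely divisible characteristic functions $f_1,f_2$. Then
    \begin{align*}
        f_j(\xi)=\frac{1}{1-i\gamma_j\xi+a_j\xi^2} \qquad (\xi\in\R,\ j=1,2),
    \end{align*}
    where $a_j\ge0$, $\gamma_j\in\R$, $a_1+a_2=1$ and $\gamma_1+\gamma_2=0$.
\end{proposition}

\begin{proof}
    Write $\psi_j\coloneqq1/f_j-1=u_j-iv_j$ with $u_j,v_j$ real. These functions are continuous, $u_j$ is even, $u_1(\xi)+u_2(\xi)=\xi^2$, and $v_1+v_2=0$. Fix $j$ and choose $g_p$ and $X_p$ as before. We still have $1/g_p=1+p\psi_j$, so $(1-g_p)/p\to\psi_j$ pointwise. Taking real and imaginary parts,
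    \begin{align}\label{eq:u-v}
        u_j(\xi)=\lim_{p\downarrow0}\frac1p\,\bE\bigl[1-\cos(\xi X_p)\bigr],
        \qquad
        v_j(\xi)=\lim_{p\downarrow0}\frac1p\,\bE\sin(\xi X_p).
    \end{align}
    By the first formula, $u_1$ and $u_2$ satisfy \eqref{eq:dilation}. The last paragraph of the proof of Theorem~\ref{theorem:main} then gives $u_j(\xi)=a_j\xi^2$, with $a_j\ge0$ and $a_1+a_2=1$.

    Let $\xi,\eta\in\R$. From $2\sin^2t=1-\cos2t$ and $2(1-\cos t)^2=4(1-\cos t)-(1-\cos2t)$ we get, as $p\downarrow0$,
    \begin{align*}
        \frac2p\,\bE\sin^2(\xi X_p)\to u_j(2\xi),
        \qquad
        \frac2p\,\bE\bigl[(1-\cos(\eta X_p))^2\bigr]\to 4u_j(\eta)-u_j(2\eta)=0.
    \end{align*}
    The Cauchy--Schwarz inequality now shows that
    \begin{align*}
        \frac1p\,\bE\bigl[\sin(\xi X_p)(1-\cos(\eta X_p))\bigr]\to0,
    \end{align*}
    and likewise with $\xi$ and $\eta$ interchanged. Since
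    \begin{align*}
        \sin s+\sin t-\sin(s+t)=(1-\cos t)\sin s+(1-\cos s)\sin t,
    \end{align*}
    the second formula in \eqref{eq:u-v} gives $v_j(\xi)+v_j(\eta)=v_j(\xi+\eta)$. Being additive and continuous, $v_j$ has the form $v_j(\xi)=\gamma_j\xi$. Finally, $v_1+v_2=0$ gives $\gamma_1+\gamma_2=0$.
\end{proof}

\begin{remark}
    The Gaussian, Linnik and stable examples in \cite[Section 4]{Koi26} rely on the fact that $\xi^2$ splits only into multiples of itself within the cone of continuous negative definite functions $\psi:\R\to[0,\infty)$ with $\psi(0)=0$. This fact, too, needs no integral representation. Such a $\psi$ is even, and by definition the matrices $\bigl(\psi(\xi_k)+\psi(\xi_l)-\psi(\xi_k-\xi_l)\bigr)_{k,l}$ are positive semidefinite. For the two points $\xi$ and $-\eta$, nonnegativity of the determinant reads
    \begin{align*}
        |\psi(\xi)+\psi(\eta)-\psi(\xi+\eta)|\le2\sqrt{\psi(\xi)\psi(\eta)}.
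    \end{align*}
    This gives the familiar subadditivity of $\sqrt\psi$ \cite[\S 7]{BF75}, and with it \eqref{eq:dilation}. The last paragraph of the proof of Theorem~\ref{theorem:main} then applies to any two such functions with sum $\xi^2$.
\end{remark}

\end{document}
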